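\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}

\title{\textbf{A short proof of consistency for variational Bayesian variable selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

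\begin{document}
\maketitle

\begin{abstract}
Variational inference is a fast way to select variables under a spike-and-slab prior. We give a short, self-contained proof of the estimation and selection consistency theorems of Lin (2022) for the normal mixture prior. One deterministic inequality keeps every iterate close to least squares, so the conclusions hold uniformly over all iterations. In fixed dimension we add no hypothesis. In growing dimension the original proof tacitly uses bounds that are uniform in the dimension. We need only a weaker condition, and we show that the statement is false if no such condition is imposed.\\
\noindent\textbf{Keywords:} variational inference, spike-and-slab prior, selection consistency, least squares
\end{abstract}

\section{Introduction}

Spike-and-slab priors \cite{GM97,EMVS} give a Bayesian way to decide which covariates belong in a regression. Their posterior is spread over $2^p$ models, and it is often replaced by a variational Bayes (VB) approximation computed by coordinate ascent. One then wants to know whether the output of the algorithm is consistent. Results of this kind are available for a normal prior \cite{YOM}, for several spike-and-slab models \cite{OYM,HWL,You23}, and for the grouped horseshoe \cite{YD}.

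This paper concerns the main result of Lin \cite[Theorems 1 and 2]{Lin}: under the normal mixture prior, mean-field VB consistently estimates the coefficients, the error variance and the set of active variables. We make three contributions:\\
(i) we derive both theorems from one finite-sample bound (Proposition 1), and the whole proof is contained in Appendices 1 and 2;\\
(ii) we make explicit the condition that is needed when $p$ grows, and show that it cannot be dropped;\\
(iii) as a by-product, we correct the rate in Lin's additional theorem on collapsed VB.

The closest earlier argument is Lin's own, which follows Ormerod, You and M\"uller \cite{OYM}. Ours differs from it in the following ways:\\
(i) The proof in \cite{Lin} begins by bounding the precision iterates above and below. This goes through its Lemmas 2, 4, 5, 6 and 9, and two of those proofs are deferred to \cite[Appendix B]{OYM}. Here that stage is a one-line induction.\\
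(ii) Separate limits are then computed in \cite{Lin} for the variational mean, the error variance and the variational covariance, using three lemmas of \cite{You23}. Here the scalar that drives the induction already controls all three quantities. Probability is applied only to ordinary least squares.\\
(iii) The limits in \cite{Lin} are taken for one iteration and one coordinate at a time. Our bound covers all of them together, as is required for a data-dependent stopping rule or a growing $p$.

Several ingredients are borrowed. Bounding the precision along the whole run is an idea of \cite{OYM}, and the trace inequality that we reprove is in \cite[Lemma 4]{Lin}. Comparing a penalized criterion at its minimizer and at another point is the usual ``basic inequality'' \cite{BvdG}. Reading selection as thresholding appears in \cite{EMVS}. The second-moment form that we use is in Wang, Liang and Ji \cite[equation (10)]{WLJ}, who study an EM algorithm and keep its variance iterate bounded by an assumption on the prior.

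\section{Linear Regression Model Setup}

As in \cite{Lin}, the data are independent and identically distributed pairs $(y_i,\mathbf{x}_i)\in\mathbb{R}\times\mathbb{R}^p$, $1\le i\le n$. They form the response vector $\y$ and the $n\times p$ design matrix $\X$. The working model is
\[
\begin{gathered}
\y\mid\bbeta,\sigma^2\sim \mathrm{N}_n(\X\bbeta,\sigma^2\I_n),\qquad \sigma^2\sim\mathrm{IG}(A,B),\\
\beta_j\mid\gamma_j\sim\mathrm{N}(0,v_{\gamma_j}),\qquad \gamma_j\sim\mathrm{Bernoulli}(\rho),
\end{gathered}
\]
independently over $j$, with constants $A,B>0$, $0<v_0<v_1$ and $0<\rho<1$. Put
\[
\lambda=\logit\rho,\qquad d=\frac1{v_0}-\frac1{v_1},\qquad N=n+2A,
\]
and let $\expit$ be the inverse of $\logit$. The mean-field approximation has $q(\bbeta)=\mathrm{N}(\bmu,\bSig)$, $\tau=\mathbb{E}_q\sigma^{-2}$ and $w_j=q(\gamma_j=1)$. These parameters are updated as follows.

\begin{algorithm}[H]
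\caption{Mean-field VB \cite[Algorithm 1]{Lin}}
\begin{algorithmic}[1]
\State $\mathbf{w}^{(0)}=\frac12\mathbf{1}_p$, \quad $\tau^{(0)}=1$
\For{$t=1,2,\dots$}
\State $\D^{(t)}=v_0^{-1}\I_p-d\operatorname{diag}(\mathbf{w}^{(t-1)})$
\State $\bSig^{(t)}=(\tau^{(t-1)}\X^T\X+\D^{(t)})^{-1}$, \quad $\bmu^{(t)}=\tau^{(t-1)}\bSig^{(t)}\X^T\y$
\State $1/\tau^{(t)}=\bigl[2B+\|\y-\X\bmu^{(t)}\|^2+\tr(\X^T\X\bSig^{(t)})\bigr]/N$
\State $w_j^{(t)}=\expit\Bigl(\lambda+\frac12\ln\frac{v_0}{v_1}+\frac d2\bigl[(\mu_j^{(t)})^2+\Sigma_{jj}^{(t)}\bigr]\Bigr)$ for $1\le j\le p$
\EndFor
\end{algorithmic}
\end{algorithm}

The model selected at step $t$ is $\hat S_n^{(t)}=\{j:w_j^{(t)}>1/2\}$.

\section{Theoretical Results}

We first compare the iterates with least squares on a fixed data set. When $\X$ has rank $p$, define
\[
\begin{gathered}
\G=\X^T\X,\qquad \bb=\G^{-1}\X^T\y,\qquad \hat\sigma^2=\frac{2B+\|\y-\X\bb\|^2}{N},\\
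h=\max_j(\G^{-1})_{jj},\qquad K=p+\frac{\|\bb\|^2}{v_0},\qquad M=\max(1,2\hat\sigma^2).
\end{gathered}
\]
None of these quantities depends on the iterates. The following bound is proved in Appendix 1.

\begin{proposition}
If $\X$ has rank $p$ and $K\le N/2$, then for all $t\ge1$ and all $j$,
\[
0\le\frac1{\tau^{(t)}}-\hat\sigma^2\le\frac{KM}{N},\qquad
(\mu_j^{(t)}-b_j)^2+\Sigma_{jj}^{(t)}\le hKM .
\]
\end{proposition}

For the asymptotic results we use the assumptions of \cite{Lin}, with the same numbering. The hyperparameters, the error law and the constant $\delta$ below do not depend on $n$.

\begin{assumption}
$y_i=\mathbf{x}_i^T\bbeta_0+\varepsilon_i$ for some $\bbeta_0\in\mathbb{R}^p$, with independent errors of mean $0$ and variance $\sigma_0^2\in(0,\infty)$.
\end{assumption}
\begin{assumption}
The rows of $\X$ are independent and share one law.
\end{assumption}
\begin{assumption}
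$\bS=\mathbb{E}(\mathbf{x}_1\mathbf{x}_1^T)$ has finite entries, and $\X$ has rank $p$.
\end{assumption}
\begin{assumption}
Each $\varepsilon_i$ is independent of $\mathbf{x}_i$.
\end{assumption}
\begin{assumption}
The dimension grows with $n$ at a rate $p=O(n^{1/12})$.
\end{assumption}
\begin{assumption}
(i) $v_0<\min(v_1e^{-2\lambda},v_1)$.\\
(ii) If $S^\star=\{j:\beta_{0,j}\ne0\}$ is nonempty, then $l_0=\min_{j\in S^\star}|\beta_{0,j}|$ satisfies $v_0<l_0^2$ and, for some $\delta>0$,
\[
\frac{l_0^2}{v_0}+\ln v_0\ge\frac{l_0^2}{v_1}+\ln v_1-2\lambda+2\delta .
\]
\end{assumption}

\noindent\textbf{Remark:} Two points in \cite{Lin} need care. First, its Theorem 2 lists Assumptions 1--5, but the ``assumption 5'' invoked in the proof is Assumption 6. Second, its proofs treat $\bbeta_0$ and the limit $\bS^{-1}$ of $(\G/n)^{-1}$ as having finite entries. When $p$ grows, this must be read uniformly:
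\begin{equation}\label{U}
\max_j|\beta_{0,j}|=O(1),\qquad h=O_p(n^{-1}).
\end{equation}

Our theorems hold in each of the following settings:\\
(a) the dimension $p$, the vector $\bbeta_0$ and the law of $\mathbf{x}_1$ are fixed;\\
(b) Assumption 5 and \eqref{U} hold;\\
(c) more generally, these objects vary with $n$ in any way such that
\begin{equation}\label{C}
\bigl(p+\|\bbeta_0\|^2\bigr)\bigl(h+n^{-1}\bigr)\toP0 .
\end{equation}
Settings (a) and (b) are those of \cite{Lin}. Under \eqref{U}, setting (c) allows every $p=o(n)$. The proofs are in Appendix 2.

\begin{theorem}[Consistency of estimation]
Under Assumptions 1--4, in any of the settings (a)--(c),
\[
\sup_{t\ge1}\max_j\Bigl[(\mu_j^{(t)}-\beta_{0,j})^2+\Sigma_{jj}^{(t)}\Bigr]\toP0,
\qquad
\sup_{t\ge1}\Bigl|\frac1{\tau^{(t)}}-\sigma_0^2\Bigr|\toP0 .
\]
In settings (a) and (b), also $\sup_{t\ge1}\|\bmu^{(t)}-\bbeta_0\|\toP0$.
\end{theorem}

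\begin{theorem}[Consistency of selection]
Under Assumptions 1--4 and 6, in any of the settings (a)--(c),
\[
\mathrm{P}\bigl(\hat S_n^{(t)}=S^\star\text{ for every }t\ge1\bigr)\to1 .
\]
\end{theorem}

The next proposition explains the role of \eqref{U} and \eqref{C}. It is proved in Appendix 3 and is not used in the proofs of the theorems.

\begin{proposition}
(i) Under Assumptions 2, 3 and 5, suppose that $\mathbb{E}x_{1j}^4$ and $(\bS^{-1})_{jj}$ are bounded uniformly in $j$ and $n$. Then $\mathrm{P}(\G\succeq n\bS/2)\to1$, and hence $h=O_p(n^{-1})$.\\
(ii) Under Assumptions 1--6 alone, no selection procedure is always consistent, even when $\bS=\I_p$ and $\bbeta_0\in\{0,1\}^p$.\\
(iii) Theorem 2 becomes false if the left side of \eqref{C} is only required to be $O_p(1)$.
\end{proposition}

\section{Collapsed Variational Inference}

Comparing minimizers also handles Algorithm 2 of \cite{Lin}. That algorithm starts from $\mathbf{w}^{(0)}=\frac12\mathbf{1}_p$, and its step $t$ can be written as follows. For $k\in\{0,1\}$, let $\D^{(jk)}$ be the matrix $v_0^{-1}\I_p-d\operatorname{diag}(\mathbf{w}^{(t-1)})$ with its $j$th diagonal entry reset to $1/v_k$. The function
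\[
F_{jk}(\bu)=2B+\|\y-\X\bu\|^2+\bu^T\D^{(jk)}\bu
\]
has minimizer $\bmu^{(jk)}=(\G+\D^{(jk)})^{-1}\X^T\y$ and minimum $Q_{jk}=2B+\|\y\|^2-\y^T\X\bmu^{(jk)}$. The update is
\begin{equation}\label{cvb}
\logit w_j^{(t)}=\alpha+\frac N2\ln\frac{Q_{j0}}{Q_{j1}},\qquad \alpha=\lambda-\frac12\ln(nv_1).
\end{equation}

Theorem 3 of \cite{Lin} asserts log-odds of order $n^{1/2}$ for active variables and $w_j=O_p(n^{-1})$ for inactive ones. Its hypothesis is printed as $v_0=O(n^{1/2})$, but its calculation takes $1/v_0$ to be of order $n^{1/2}$. With that scaling we recover the first assertion. The second has to be corrected.

\begin{theorem}
Keep $A,B,\rho,v_1$ fixed. The update \eqref{cvb} always gives $w_j^{(t)}\ge\expit(\alpha)$, which is of order $n^{-1/2}$. Suppose also that Assumptions 1--4 hold in setting (a) or (b), that $v_0\asymp n^{-1/2}$, and that the nonzero $|\beta_{0,j}|$ are bounded away from $0$. Then, uniformly in $t\ge1$ and $j$,
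\[
\begin{aligned}
\logit w_j^{(t)}&=\frac{\beta_{0,j}^2}{2\sigma_0^2v_0}\,(1+o_p(1)),&& j\in S^\star,\\
w_j^{(t)}&=\frac{e^{\lambda}}{\sqrt{nv_1}}\,(1+o_p(1)),&& j\notin S^\star .
\end{aligned}
\]
\end{theorem}

Appendix 4 contains the proof.

\section{Conclusion}

Algorithm 1 is consistent because it never moves far from least squares and selects by a fixed threshold. The estimation argument uses nothing about the inclusion probabilities except that they lie in $[0,1]$, so it applies to any choice of $\mathbf{w}^{(0)}$. It does rely on a design of full column rank, and it says nothing about $p>n$.

\section*{Appendix 1}

\begin{proof}[\textbf{Proof of Proposition 1}]
Write $s_t=1/\tau^{(t)}$, and drop the superscript $(t)$ from $\bmu$, $\bSig$ and $\D$. The matrix $\D$ is diagonal with entries in $[1/v_1,1/v_0]$. We follow the single quantity
\[
R_t=\mathbb{E}_q\|\X(\bbeta-\bb)\|^2=\|\X(\bmu-\bb)\|^2+\tr(\G\bSig),
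\]
where $\bbeta\sim\mathrm{N}(\bmu,\bSig)$ under $q$. Since $\y-\X\bb$ is orthogonal to the columns of $\X$, line 5 of Algorithm 1 reads
\begin{equation}\label{s}
s_t=\hat\sigma^2+R_t/N .
\end{equation}
By line 4, $(\G+s_{t-1}\D)\bmu=\G\bb$, so $\bmu$ minimizes
\begin{equation}\label{ridge}
\bu\mapsto\|\X(\bu-\bb)\|^2+s_{t-1}\bu^T\D\bu .
\end{equation}
Comparison with $\bu=\bb$ gives $\|\X(\bmu-\bb)\|^2\le s_{t-1}\|\bb\|^2/v_0$. Line 4 also gives $\G\bSig=s_{t-1}(\I_p-\D\bSig)$, whose trace is at most $s_{t-1}p$ because each $D_{jj}\Sigma_{jj}$ is positive. Adding the two bounds,
\begin{equation}\label{key}
R_t\le Ks_{t-1}.
\end{equation}

By \eqref{s}, \eqref{key} and $K\le N/2$, we have $s_t\le M/2+s_{t-1}/2$. As $s_0=1\le M$, induction gives $s_t\le M$ for all $t$, and so $R_t\le KM$.

The first claim now follows from \eqref{s}. For the second, the Cauchy--Schwarz inequality gives $u_j^2\le(\G^{-1})_{jj}\,\bu^T\G\bu\le h\|\X\bu\|^2$ for every $\bu$. Take $\bu=\bbeta-\bb$ and apply $\mathbb{E}_q$ to obtain $(\mu_j-b_j)^2+\Sigma_{jj}\le hR_t\le hKM$.
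\end{proof}

\section*{Appendix 2}

\begin{proof}[\textbf{Proof of Theorem 1}]
In setting (a), $\bS$ is invertible, since $\bu^T\bS\bu=0$ forces $\X\bu=\mathbf{0}$ almost surely and hence $\bu=\mathbf{0}$. The law of large numbers gives $\G/n\toP\bS$, so \eqref{U} holds. Thus in both (a) and (b) the left side of \eqref{C} is $O_p(p/n)$, and we may assume \eqref{C}.

The errors are i.i.d.\ and independent of $\X$, and $\bb-\bbeta_0=\G^{-1}\X^T\beps$. Therefore
\begin{equation}\label{ls}
\begin{aligned}
\mathbb{E}\bigl[\|\bb-\bbeta_0\|^2\mid\X\bigr]&=\sigma_0^2\tr\G^{-1}\le\sigma_0^2\,ph,\\
\mathbb{E}\bigl[\|\X(\bb-\bbeta_0)\|^2\mid\X\bigr]&=\sigma_0^2\,p .
\end{aligned}
\end{equation}
By \eqref{C}, $ph\toP0$ and $p/n\to0$. Markov's inequality, applied given $\X$, and the law of large numbers for $\varepsilon_i^2$ now yield
\[
\|\bb-\bbeta_0\|\toP0,\qquad
\hat\sigma^2=\frac{2B+\|\beps\|^2-\|\X(\bb-\bbeta_0)\|^2}{N}\toP\sigma_0^2 .
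\]
Hence $M=O_p(1)$ and $K=O_p(p+\|\bbeta_0\|^2)$, so $KM/N\toP0$ and $hKM\toP0$ by \eqref{C}. Proposition 1 therefore applies with probability tending to one, and it gives the two displayed limits of the theorem. In settings (a) and (b), summing its second bound over $j$ gives $\sup_t\|\bmu^{(t)}-\bb\|^2=O_p(p^2/n)=o_p(1)$, which proves the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
By Assumption 6(i) we may define $\theta>0$ through $d\theta^2=\ln(v_1/v_0)-2\lambda$. Line 6 of Algorithm 1 then says that
\[
j\in\hat S_n^{(t)}\iff r_j^{(t)}:=\sqrt{(\mu_j^{(t)})^2+\Sigma_{jj}^{(t)}}>\theta .
\]
By Assumption 6(ii), each $|\beta_{0,j}|$ is either $0$ or at least $\theta_1:=\sqrt{\theta^2+2\delta/d}>\theta$. The triangle inequality in $\mathbb{R}^2$ gives
\[
\bigl|r_j^{(t)}-|\beta_{0,j}|\bigr|\le\sqrt{(\mu_j^{(t)}-\beta_{0,j})^2+\Sigma_{jj}^{(t)}} .
\]
By Theorem 1, with probability tending to one the right side is less than $\min(\theta,\theta_1-\theta)$ for all $j$ and $t$. On that event $r_j^{(t)}>\theta$ exactly when $\beta_{0,j}\ne0$.
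\end{proof}

\section*{Appendix 3}

\begin{proof}[\textbf{Proof of Proposition 2}]
(i) The entries of $\G/n$ have variance $O(1/n)$ uniformly, so the Frobenius norm of $\G/n-\bS$ is $O_p(p/\sqrt n)=o_p(1/p)$. The smallest eigenvalue of $\bS$ is at least $1/\tr\bS^{-1}\ge c/p$ for some constant $c>0$. So $\G\succeq n\bS/2$ with probability tending to one, and then $h\le2\max_j(\bS^{-1})_{jj}/n$.

In the two examples below, $p=\lfloor n^{1/12}\rfloor$ and the errors are standard normal and independent of $\X$. The rows of $\X$ have a density, so $\X$ has rank $p$ almost surely.

(ii) We use Le Cam's two-point argument. Let $x_{ij}=a_{ij}z_{ij}$, with all factors independent and $z_{ij}\sim\mathrm{N}(0,1)$. Let $a_{ij}=2^{-j}$ with probability $1-2^{-j}$, and otherwise let $a_{ij}$ take the positive value that makes $\mathbb{E}a_{ij}^2=1$. Then $\bS=\I_p$. Outside an event of probability at most $n2^{-p}\to0$, the last column $\X_p$ has squared norm $4^{-p}\sum_iz_{ip}^2$. Hence $\|\X_p\|\toP0$.

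Take $\rho=v_0=1/2$, $v_1=1$ and $\delta=1/10$. Assumptions 1--6 hold both for $\bbeta_0=(1,\dots,1,1)^T$ and for $\bbeta_0=(1,\dots,1,0)^T$. Given $\X$, the two laws of $\y$ are normal with identity covariance, and their means differ by $\X_p$. The total variation distance between the two laws of the data is thus at most $\mathbb{E}\min(1,\|\X_p\|)\to0$. The supports differ, so for any procedure the two probabilities of correct selection sum to at most $1+o(1)$.

(iii) Let $\bbeta_0=\mathbf{1}_p$ and $\mathbf{x}_i\sim\mathrm{N}(\mathbf{0},\bS)$, where $\bS=\I_p-(1-1/n)\mathbf{1}_p\mathbf{1}_p^T/p$. Then $(\bS^{-1})_{jj}=1+(n-1)/p$. Part (i), applied to the vectors $\bS^{-1/2}\mathbf{x}_i$, gives $\mathrm{P}(\G\succeq n\bS/2)\to1$. So $h=O_p(1/p)$, and the left side of \eqref{C} is $O_p(1)$.

Take $v_0=1/20$, $v_1=1/10$, $2\lambda=\ln2-8$ and $\delta=1$. Assumptions 1--6 hold, and $\theta^2=4/5$. Since $\|\X\bbeta_0\|^2\sim(p/n)\chi^2_n$ and $\|\X(\bb-\bbeta_0)\|^2\sim\chi^2_p$, we have $\|\X\bb\|^2\le(4+o_p(1))p$. Since $\|\y-\X\bb\|^2\sim\chi^2_{n-p}$, identity \eqref{s} gives $s_{t-1}\ge\min(1,\hat\sigma^2)=1-o_p(1)$. Comparison with $\bu=\mathbf{0}$ in \eqref{ridge} gives $s_{t-1}\|\bmu^{(t)}\|^2\le v_1\|\X\bb\|^2$, and line 4 of Algorithm 1 gives $\bSig^{(t)}\preceq v_1\I_p$. Consequently
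\[
\sup_{t\ge1}\frac1p\sum_{j=1}^p(r_j^{(t)})^2\le5v_1+o_p(1)=\frac12+o_p(1).
\]
As $1/2<\theta^2$, with probability tending to one every iterate omits an active variable.
\end{proof}

\section*{Appendix 4}

\begin{proof}[\textbf{Proof of Theorem 3}]
We have $F_{j0}(\bu)=F_{j1}(\bu)+du_j^2$. Evaluating each function at the minimizer of the other gives
\begin{equation}\label{sand}
d\,(\mu_j^{(j0)})^2\le Q_{j0}-Q_{j1}\le d\,(\mu_j^{(j1)})^2 .
\end{equation}
In particular $Q_{j0}\ge Q_{j1}$, so $w_j^{(t)}\ge\expit(\alpha)$.

The remaining bounds are uniform in $t$, $j$ and $k$. By \eqref{U} and \eqref{ls}, $\|\bb-\bbeta_0\|^2=O_p(p/n)$ and $\|\bb\|^2=O_p(p)$. As in Appendix 2, $\hat\sigma^2\toP\sigma_0^2$. Since $N\hat\sigma^2\le Q_{jk}\le F_{jk}(\bb)\le N\hat\sigma^2+\|\bb\|^2/v_0$, it follows that $Q_{jk}/N=\sigma_0^2+o_p(1)$. The mean value theorem turns \eqref{cvb} into
\begin{equation}\label{mvt}
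\logit w_j^{(t)}=\alpha+\frac{Q_{j0}-Q_{j1}}{2\sigma_0^2+o_p(1)} .
\end{equation}
The operator norm of $(\G+\D^{(jk)})^{-1}$ is at most $\tr\G^{-1}\le ph$, so
\[
\|\bmu^{(jk)}-\bb\|=\|(\G+\D^{(jk)})^{-1}\D^{(jk)}\bb\|\le\frac{ph\|\bb\|}{v_0}=O_p(p^{3/2}n^{-1/2}).
\]
Thus $\|\bmu^{(jk)}-\bbeta_0\|=O_p(n^{-3/8})$. By \eqref{sand}, the difference $Q_{j0}-Q_{j1}$ is $O_p(n^{-1/4})$ for $j\notin S^\star$, and it is $(1+o_p(1))\beta_{0,j}^2/v_0$ for $j\in S^\star$. Substituting in \eqref{mvt}, and using $e^\alpha=e^\lambda/\sqrt{nv_1}$, gives both claims.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BvdG} P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data: Methods, Theory and Applications}. Springer, 2011.
\bibitem{GM97} E. I. George and R. E. McCulloch. Approaches for Bayesian variable selection. \emph{Statistica Sinica} 7 (1997), 339--373.
\bibitem{HWL} X. Huang, J. Wang and F. Liang. A variational algorithm for Bayesian variable selection. arXiv:1602.07640, 2016.
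\bibitem{Lin} G. Lin. A variational inference method for Bayesian variable selection. arXiv:2211.11383, 2022.
\bibitem{OYM} J. T. Ormerod, C. You and S. M\"uller. A variational Bayes approach to variable selection. \emph{Electronic Journal of Statistics} 11 (2017), 3549--3594.
\bibitem{EMVS} V. Ro\v{c}kov\'a and E. I. George. EMVS: The EM approach to Bayesian variable selection. \emph{Journal of the American Statistical Association} 109 (2014), 828--846.
\bibitem{WLJ} J. Wang, F. Liang and Y. Ji. An ensemble EM algorithm for Bayesian variable selection. arXiv:1603.04360, 2016.
\bibitem{You23} C. You, J. T. Ormerod, X. Li, C. H. Pang and X.-H. Zhou. An approximated collapsed variational Bayes approach to variable selection in linear regression. \emph{Journal of Computational and Graphical Statistics}, 2023.
\bibitem{YOM} C. You, J. T. Ormerod and S. M\"uller. On variational Bayes estimation and variational information criteria for linear regression models. \emph{Australian \& New Zealand Journal of Statistics} 56 (2014), 73--87.
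\bibitem{YD} W. Yu and K.-D. Dang. Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585, 2026.
\end{thebibliography}

\end{document}
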